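# How Many Input Bits Does Graph Attention Need to Recover Cardinality?

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention layer sees the distribution of features in a neighborhood, but not its cardinality. Zhang and Xie repair this by changing the aggregator, and they compare with a naive repair that writes each degree into the input. We ask how small such an input can be if the aggregator is left unchanged. On graphs of maximum degree $\Delta$, we prove that one attention layer needs $\Theta(\log\log\Delta)$ bits per node. The lower bound holds for every attention function, width and precision, even when the bits are chosen with full knowledge of the graph. With two layers, six input values suffice on every graph. Our construction also shows that, for every odd $k\ge3$, some graph has no non-0 (mod $k$) dominating set. This settles the residue-zero case of a problem of Caro and Jacobson.

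## 1 Introduction

Graph Neural Networks (GNNs) update each node from the multiset of features around it. Attention-based GNNs do so by a weighted average with trainable weights (Veličković et al. 2018). An average does not change when every element is repeated equally often. Zhang and Xie (2020) identified this loss of cardinality as the obstruction common to all such aggregators, and proposed Cardinality Preserved Attention (CPA) to remove it.

Their experiments point to a second repair. For each dataset they report the proportion $P$ of neighborhoods affected by the obstruction. On featureless social networks $P=100\%$, and using degrees as node labels gives $P=0$. This takes $\Delta+1$ labels. A node also sees the labels of its neighbors, so far fewer might be enough. However, each label is then read by many nodes with different degrees.

In this work, we ask how many labels are needed to reach $P=0$, and how the answer changes with depth. Our contributions are as follows:

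- No bounded number of labels gives $P=0$ on all datasets. The number needed is $\Omega(\sqrt{\log\Delta})$ and $O(\log\Delta/\log\log\Delta)$, which is $\Theta(\log\log\Delta)$ bits.
- Six labels, computable in polynomial time, let two attention layers recover every degree. With these labels and one extra layer, the original aggregator reproduces any CPA network.
- To ensure that no neighborhood is a repetition of a smaller multiset, $\Theta(\log\Delta)$ labels are necessary and sufficient. The lower bound answers an open question on modular domination.

## 2 Preliminaries

### 2.1 Notations

Graphs are finite, simple and undirected, with maximum degree at most $\Delta$. They may be disconnected, so a dataset is itself a graph. We write $\tilde{\mathcal N}(v)$ for $v$ together with its neighbors, and $n(v)=|\tilde{\mathcal N}(v)|$. Logarithms and entropies are in base 2, except for $\ln$.

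A *$q$-tagging* is a map $c:V\to[q]$. We say "tag" to distinguish these auxiliary labels from the features of the data. The *count vector* of $v$ is
$$m(v)=\sum_{u\in\tilde{\mathcal N}(v)}e_{c(u)}\in\mathbb Z^q ,$$
where $e_1,\dots,e_q$ is the standard basis. Its coordinate sum is $|m(v)|=n(v)$.

### 2.2 Attention-Based GNNs

We use the layers studied by Zhang and Xie:
$$h_v^l=f^l\Big(\sum_{u\in\tilde{\mathcal N}(v)}\alpha_{vu}h_u^{l-1}\Big),\qquad 
\alpha_{vu}=\frac{\exp Att^l(h_v^{l-1},h_u^{l-1})}{\sum_{w\in\tilde{\mathcal N}(v)}\exp Att^l(h_v^{l-1},h_w^{l-1})}.$$
The functions $f^l$ and $Att^l$ are arbitrary. The *view* of $v$ in a layer consists of its own input and the distribution of inputs on $\tilde{\mathcal N}(v)$. When the inputs are tags, the view is $(c(v),\,m(v)/n(v))$.

### 2.3 Related Works

Xu et al. (2019) showed that mean aggregation captures distributions, and Zhang and Xie (2020) treated attention. Purgał (2020) combines attention with random node identifiers. Sälzer, Bergsträßer and Lin (2026) count using a uniquely marked node and global mean aggregation. We study the least possible input for local aggregation.

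The closest bound comes from *conflict-free coloring*, in which every $\tilde{\mathcal N}(v)$ contains some color exactly once. The smallest positive frequency is then $1/n(v)$. Such colorings exist with $O(\log^2\Delta)$ colors (Bhyravarapu, Kalyanasundaram and Mathew 2020), and this order is optimal (Glebov, Szabó and Tardos 2014). Thus $O(\log\log\Delta)$ bits already follow from known results. We reduce the number of values below what any conflict-free scheme can achieve, and we prove a lower bound against all schemes. Like the conflict-free constructions, our one-layer taggings use maximal independent sets and random colors.

Our question follows the framework of labeling schemes in distributed computing. Gorain and Pelc (2018) obtain $\Theta(\log\log\Delta)$ bits for a different task, finding the size of a radio network. Ellen et al. (2019) broadcast in radio networks with two-bit labels and linearly many rounds. We borrow their sequence of minimal dominating sets, and replace the rounds by a code read in one layer.

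Every graph has a set that meets each $\tilde{\mathcal N}(v)$ in an odd number of nodes (Sutner 1989). Caro and Jacobson (2003) studied dominating sets whose intersections with all $\tilde{\mathcal N}(v)$ avoid a given residue modulo $k$. For residue zero, even $k$ follows from Sutner's theorem, and they left odd $k$ open. Yuster records as open the version with arbitrary node weights in $\mathbb Z_k$, for which counterexamples were known when edge weights are allowed.

## 3 Limitation of One Attention Layer

This section shows what no choice of tags can achieve. All proofs are in the Appendix.

### 3.1 Discriminative Power with Tags

Let $q_L(\Delta)$ be the least $q$ for which some $L$-layer network has the following property: every graph of maximum degree at most $\Delta$ has a $q$-tagging on which the network outputs $n(v)$ at every node $v$. The network may depend on $\Delta$, and the tagging may depend on the whole graph. Clearly $q_0(\Delta)=\Delta+1$. A single tag is insufficient at every depth.

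Two nodes *collide* if they have the same first-layer view but different cardinalities. We read $P=0$ as the absence of collisions.

**Lemma 1.**
*(a) The output of a layer is a function of the view. Conversely, for one-hot inputs from a finite set, every function of the view is computed by some layer.*

*(b) $q_1(\Delta)\le q$ if and only if every graph of maximum degree at most $\Delta$ has a $q$-tagging without collisions.*

### 3.2 Bounded Alphabets Fail to Preserve Cardinality

Call a tagging *primitive* if the entries of each $m(v)$ have greatest common divisor 1. Equivalently, no neighborhood has the same distribution as a smaller multiset. Primitive taggings have no collisions. By Sutner's theorem, two tags always exclude the common divisor 2. This suggests two questions.

**Q1.** Does a bounded number of tags remove all collisions?

**Q2.** Does a bounded number of tags exclude a given odd divisor?

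Both answers are *No*.

**Theorem 1.** *For all $\Delta\ge1$, we have $q_1(\Delta)>\frac1{80}\sqrt{\log\Delta}$.*

The proof uses only that the output is a function of the view. It therefore also covers multiple heads, residual connections and mean aggregation.

**Theorem 2.** *For every odd $k\ge3$ and every $q\ge1$, there is a graph of maximum degree $k^{O(kq)}$ in which every $q$-tagging has a node $v$ with $m(v)\equiv0\pmod k$.*

**Corollary 1.** *Let $k\ge2$. The statement "every graph has a set $S$ with $|S\cap\tilde{\mathcal N}(v)|\not\equiv0\pmod k$ for all $v$" holds if and only if $k$ is even. For odd $k$ it fails even if $S$ is replaced by arbitrary node weights in $\mathbb Z_k$.*

Both theorems rest on a linear relation among the closed neighborhoods of a six-node tree. For Theorem 2 only residues matter, and a pigeonhole argument suffices. Theorem 1 concerns exact counts, whose number of possible values far exceeds the degree. There we use entropy to show that a suitable random count vector and its odd multiples all occur often enough to force an error.

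## 4 Cardinality Revealing Tagging Models

We now give three taggings. None of them changes the aggregator.

**Model 1 (Divisor).** Take a maximal independent set $U$, and give its nodes independent uniform tags in $[r]$. For $v\notin U$, let $g(v)$ be the greatest common divisor of the tag multiplicities on $\tilde{\mathcal N}(v)\cap U$. Give $v$ the tag $r+g(v)$.

**Model 2 (Primitive).** For $j=1,\dots,s$, take a maximal independent set $U_j$ of the graph with $U_1,\dots,U_{j-1}$ removed. Give its nodes independent uniform tags in $\{2j-1,2j\}$. Give all remaining nodes the tag $2s+1$.

**Theorem 3.** *Let $\Delta$ be sufficiently large.*

*(a) For $r=\lceil16\log\Delta/\log\log\Delta\rceil$, Model 1 uses only tags in $[2r]$ with positive probability. A fixed layer then recovers all cardinalities.*

*(b) For $s=\lceil3\log\Delta\rceil+2$, Model 2 is primitive with positive probability.*

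**Corollary 2.** *The number of bits needed by one layer satisfies*
$$\tfrac12\log\log\Delta-O(1)\ \le\ \log q_1(\Delta)\ \le\ \log\log\Delta-\log\log\log\Delta+O(1).$$
*The worst-case number of tags needed for a primitive tagging is $\Theta(\log\Delta)$.*

With a second layer, the nodes of $U$ can first read a long message from their neighbors and then pass it on.

**Model 3 (Level).** Let $U=U_0$ be a maximal independent set and $R_1=V\setminus U$. For $i=1,2,\dots$, while $R_i\neq\emptyset$:

1. Choose an inclusion-minimal $U_i\subseteq U_{i-1}$ containing a neighbor of every node of $R_i$.
2. If $v\in R_i$ has exactly one neighbor in $U_i$, call that neighbor its *parent*. Let $R_{i+1}$ consist of the other nodes of $R_i$.

The *level* of $u\in U$ is the largest $i$ with $u\in U_i$. Each tag records membership in $U$ and one digit from $\{0,1,2\}$. The digits are chosen, as described in Appendix E, so that the view of each $u\in U$ determines its level.

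**Theorem 4.** *Model 3 is computable in polynomial time, and two layers recover all cardinalities from it. Hence $2\le q_L(\Delta)\le6$ for all $L\ge2$ and $\Delta\ge1$.*

**Corollary 3.** *Fix $\Delta$, a finite feature set and $L\ge1$. With the tags of Model 3 appended to the features, an attention network with $L+1$ layers computes the colors of $L$ rounds of the Weisfeiler–Lehman (WL) test. In particular, it can reproduce the node outputs of any $L$-layer CPA network. The outputs do not depend on the choices made in Model 3.*

## 5 Comparison to Baselines

Our results concern worst-case expressive power, and we report no experiments. The table compares the ways of supplying cardinality through the input.

| Tagging | Layers | Number of tags |
|---|---|---|
| Degree labels (Zhang and Xie) | 0 | $\Delta+1$ |
| Conflict-free coloring (known) | 1 | $\Theta(\log^2\Delta)$ |
| Primitive | 1 | $\Theta(\log\Delta)$ |
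| Divisor | 1 | $O(\log\Delta/\log\log\Delta)$ |
| Any tagging | 1 | $\Omega(\sqrt{\log\Delta})$ |
| Level | 2 | 6 |

## 6 Conclusion

The input needed to recover cardinality is $\Theta(\log\Delta)$ bits with no attention layer, $\Theta(\log\log\Delta)$ bits with one, and fewer than three bits with two. We have not determined the leading constant for one layer, where our bounds are $1/2$ and $1$. We also do not know whether a single bit suffices at some fixed depth.

## A Proof for Lemma 1

(a) Group the terms of the weighted sum and of the softmax denominator by input value, and divide both by $n(v)$. The result depends only on the view.

For the converse, take $Att(h,h')=\ln(\Delta+1)\langle h,h'\rangle$. The weighted sum is proportional to the count vector with the coordinate of $v$'s own input multiplied by $\Delta+1$. This coordinate is the unique largest one, since the other counts are at most $\Delta$. Dividing it by $\Delta+1$ and renormalizing gives the distribution. So $f$ can return any function of the view. There are finitely many views, so $f$ can also encode its result in one-hot form for the next layer.

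(b) A tagging on which a layer is correct has no collisions, by (a).

Conversely, suppose $q_1(\Delta)>q$. There are finitely many functions $F$ from views to $[\Delta+1]$. By (a), each has a graph $G_F$ on which it errs under every $q$-tagging. A collision-free tagging of the disjoint union of all $G_F$ would define a function $F$ that is correct on the whole union. This contradicts the choice of $G_F$. ∎

## B Proof for Theorem 1

### B.1 Site graphs

Let $T$ be the tree with edges $12,13,14,25,26$. We call its nodes *roles*. Roles $1,2$ are *centers* and roles $3,4,5,6$ are *leaves*. A *type* is a finite sequence $(a_1,\dots,a_\ell)$ of roles.

A *site graph* is built on a finite set of *sites*. Each node has a type $(a_1,\dots,a_\ell)$ and a tuple $(i_1,\dots,i_\ell)$ of distinct sites, and it *uses* site $i_j$ in role $a_j$. Two nodes share at most one site. They are adjacent if they share a site at which their roles are equal or adjacent in $T$.

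The *load* of a site is the number of nodes using it. If types have length at most $\ell$ and loads are at most $D$, then degrees are at most $\ell D$.

Fix a tagging $c$. Let $X_a(i)\in\mathbb Z^q$ count the tags of the nodes that use site $i$ in a role equal or adjacent to $a$. The *profile* of $i$ is $X(i)=(X_1(i),\dots,X_6(i))$. Every profile satisfies
$$X_1+X_2=X_3+X_4+X_5+X_6, \tag{1}$$
because each side counts a node in a center role twice and a node in a leaf role once.

For a node $v$ as above, the sum $\sum_jX_{a_j}(i_j)$ counts each neighbor once and $v$ itself $\ell$ times. Hence
$$m(v)=\sum_{j=1}^{\ell}X_{a_j}(i_j)-(\ell-1)e_{c(v)}. \tag{2}$$

For $t\ge0$ and odd $k\ge3$, let *type $(t,k)$* contain each center $2kt+\frac{k-1}2$ times and each leaf $2kt+\frac{k+1}2$ times. Its length is
$$k(12t+3)+1. \tag{3}$$

The next lemma lets us treat profiles as independent samples. Its proof is the deletion method of Erdős and Hajnal (1966).

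**Lemma 2.** *Let $\Pi$ be a finite set with $|\Pi|\ge2$, and let $0<\varepsilon\le1$. Consider $\tau$ types of length at most $\ell$. For each type, declare some tuples over $\Pi$ of its length to be bad. Suppose that for every distribution $\pi$ on $\Pi$, there is a type for which a tuple of independent samples from $\pi$ is bad with probability at least $\varepsilon$.*

*Then for every integer $D\ge120\,\tau\ell\,\varepsilon^{-1}\ln|\Pi|$ there is a site graph with these types and loads at most $D$, such that every map from sites to $\Pi$ gives some node a bad tuple.*

*Proof.* Put $R=\lceil16\varepsilon^{-1}\ln|\Pi|\rceil$ and $\lambda=\tau\ell R$, so that $D\ge6\lambda$. Take $N$ sites, with $N\to\infty$. Create $NR$ nodes of each type, and draw all entries of their tuples independently and uniformly.

Fix a map from sites to $\Pi$, and apply the hypothesis to its empirical distribution. The number of nodes with bad tuples dominates $\mathrm{Bin}(NR,\varepsilon)$, whose mean is at least $2N$. By the Chernoff bound, this number is below $N$ with probability at most $e^{-NR\varepsilon/8}\le|\Pi|^{-2N}$. So with probability $1-o(1)$, all $|\Pi|^N$ maps give at least $N$ bad nodes.

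Delete each node that repeats a site, shares two sites with another node, or uses a site drawn more than $D$ times. The first two rules delete $O(1)$ nodes in expectation as $N\to\infty$. There are at most $\lambda N$ draws, and a given draw agrees with at least $D$ others with probability at most $(e\lambda/D)^D\le2^{-6\lambda}$. So the third rule deletes at most $\lambda2^{-6\lambda}N\le N/64$ nodes in expectation.

By Markov's inequality, fewer than $N$ nodes are deleted with probability at least $1/2$. For large $N$, some outcome has both properties, and its remaining nodes form the required graph. ∎

### B.2 An entropy inequality

All random vectors below are finitely supported in $\mathbb Z^q$. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy between laws. We use the following form of the Ruzsa triangle inequality (Green, Manners and Tao 2023, Lemma 1.1 and Section 2). If $W$ is independent of the pair $(Y,Y')$, then
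$$H(Y-Y')\le H(Y-W)+H(W-Y')-H(W). \tag{4}$$
Here $Y$ and $Y'$ may be dependent. Our use of conditionally independent copies follows Tao (2010).

**Lemma 3.** *Let $A,B$ be independent, let $Z=A+B$, and suppose*
$$H(Z)\le\min\{H(A),H(B)\}+h.$$
*Let $k\ge2$, and let $A^{(1)},\dots,A^{(k)}$ satisfy $\mathrm{KL}(A\,\|\,A^{(j)})\le h$. Let $S$ be the sum of $A^{(1)},\dots,A^{(k)}$ and $k$ copies of $B$, all independent. Then the scalar multiple $kZ$ satisfies*
$$\mathrm{KL}(kZ\,\|\,S)\le6kh .$$

*Proof.* Given $Z$, draw $(A_1,B_1),\dots,(A_k,B_k)$ independently from the conditional law of $(A,B)$. With indices modulo $k$, put
$$Y_j=A_j+B_{j+1}=Z+A_j-A_{j+1}.$$
Then $\sum_jY_j=kZ$. Let $Q_j$ be the law of the independent sum $A^{(j)}+B$. Apply data processing to the joint law of the $Y_j$ and the product of the $Q_j$. This gives
$$\mathrm{KL}(kZ\|S)\le\sum_j\mathrm{KL}(Y_j\|Q_j)+\sum_jH(Y_j)-H(Y_1,\dots,Y_k). \tag{5}$$
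We bound the three terms in turn.

First, $A_j$ and $B_{j+1}$ are independent given $Z$, so
$$I(A_j;B_{j+1})\le I(A;Z)=H(Z)-H(B)\le h.$$
Therefore $\mathrm{KL}(Y_j\|Q_j)\le I(A_j;B_{j+1})+\mathrm{KL}(A\|A^{(j)})\le2h$.

Second, let $B'$ be a fresh independent copy of $B$. Apply (4) with $(Y,Y',W)=(A_j,-B_{j+1},-B')$, and then with $(B,B',-A)$:
$$H(Y_j)\le H(Z)+H(B-B')-H(B),\qquad H(B-B')\le2H(Z)-H(A).$$
Together these give $H(Y_j)\le H(Z)+2h$.

Third, the $Y_j$ determine $Z$, and together with $A_1$ they determine $A_2,\dots,A_k$. Hence
$$H(Y_1,\dots,Y_k)\ge H(Z)+H(Y_1,\dots,Y_k\mid Z,A_1)\ge H(Z)+(k-1)H(A\mid Z).$$
Also $H(A\mid Z)=H(A)+H(B)-H(Z)\ge H(Z)-2h$.

Substituting in (5) gives at most $2kh+2kh+2(k-1)h\le6kh$. ∎

### B.3 Forcing an error

Fix $q$ and any function $F$ on views, extended arbitrarily to all pairs of a tag and a distribution on $[q]$. We construct a graph of maximum degree at most $2^{6400q^2}$ on which $F$ errs under every $q$-tagging. By Lemma 1(a), this proves the theorem.

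Set $J=2000q^2$ and $D=4^J$. Let $\Pi$ be the set of sextuples of vectors in $\{0,\dots,D\}^q$ that satisfy (1). We use the types $(t,k)$ with
$$t\in\{1,2,4,\dots,2^{J-1}\},\qquad k\in\{3,5,\dots,4q+1\}.$$

Type $(t,k)$ *accepts* $s\in\mathbb Z^q$ if, for some tag $b$, the vector $m=s-k(12t+3)e_b$ is nonnegative, is nonzero and satisfies $F(b,m/|m|)=|m|$. Otherwise it *rejects* $s$.

For a type with role sequence $(a_j)$, call a tuple $(X^{(j)})$ over $\Pi$ bad if the type rejects $\sum_jX^{(j)}_{a_j}$. By (2) and (3), $F$ errs at any node whose profiles form a bad tuple.

We verify the hypothesis of Lemma 2 with $\varepsilon=2^{-1700q^2}$. Fix a distribution $\pi$ on $\Pi$, and let $X\sim\pi$.

**Step 1: a scale with little entropy growth.** Let $G_{a,t}$ be a sum of $t$ independent copies of $X_a$. Let $B_t=\sum_{a=1}^6G_{a,t}$, with independent summands. Put
$$\Phi(t)=H(B_t)+\sum_{a=1}^6H(G_{a,t}).$$
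Each of the seven terms is nondecreasing in $t$. At $t=2^J$ all coordinates lie in $[0,2^{3J+3})$, so
$$\Phi(2^J)\le7q(3J+3)\le28qJ.$$
Thus one of our $J$ values of $t$ satisfies $\Phi(2t)-\Phi(t)\le h:=28q$. Fix this $t$, and put $\delta=\sum_a\big(H(G_{a,2t})-H(G_{a,t})\big)$. Then
$$H(B_{2t})-H(B_t)+\delta\le h. \tag{6}$$

**Step 2: using the relation (1).** Take $X$ independent of the $G_{a,t}$, and set
$$A=B_t+X_1+X_2=B_t+X_3+X_4+X_5+X_6 .$$
Let $B$ be a fresh independent copy of $B_t$, and let $Z=A+B$.

Let $\Lambda$ be the set of centers or the set of leaves. Let $A^\Lambda$ be $B_t$ plus a copy of $X_a$ for each $a\in\Lambda$, where these copies are now independent. Consider $\Gamma=(G_{a,t}+X_a)_{a\in\Lambda}$. Its entries have the laws of $G_{a,t+1}$, so
$$\sum_{a\in\Lambda}H(G_{a,t})=H(\Gamma\mid X)\le H(\Gamma)\le\sum_{a\in\Lambda}H(G_{a,t+1}).$$
The two ends differ by at most $\delta$, since $t+1\le2t$. Hence $I(X;\Gamma)\le\delta$. Also, the relative entropy of $\Gamma$ with respect to the product of its marginals is at most $\delta$.

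The vector $A$ is the sum of the entries of $\Gamma$ and an independent remainder. The law of $A^\Lambda$ arises in the same way from the product of the marginals. Data processing gives
$$\mathrm{KL}(A\|A^\Lambda)\le\delta\le h,\qquad I(X;Z)\le\delta .$$
By (6),
$$H(Z)=H(B_{2t})+I(X;Z)\le H(B_t)+h.$$
Moreover $H(A)\ge H(B)=H(B_t)$. So the hypotheses of Lemma 3 hold.

Let $S_k=\sum_jX^{(j)}_{a_j}$ for type $(t,k)$, with independent $X^{(j)}\sim\pi$. Counting roles shows that $S_k$ is distributed as an independent sum of $k$ copies of $B$, $\frac{k-1}2$ copies of $A^{\rm centers}$ and $\frac{k+1}2$ copies of $A^{\rm leaves}$. Since $k\le5q$, Lemma 3 gives
$$\mathrm{KL}(kZ\|S_k)\le6kh\le840q^2. \tag{7}$$
The same $Z$ serves for all $k$.

**Step 3: some multiple is rejected.** Fix $z\in\mathbb Z^q$ and a tag $b$. The vectors $k\big(z-(12t+3)e_b\big)$, if nonnegative and nonzero, have the same distribution and different sizes. So at most one $k$ accepts $kz$ through $b$.

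There are $q$ tags and $2q$ values of $k$, so at least half of these values reject $kz$. Averaging over $Z$, some type $(t,k)$ rejects $kZ$ with probability at least $1/2$.

Let $p$ be the probability that this type rejects $S_k$. Applying data processing to the indicator of rejection, (7) gives
$$\tfrac12\log(1/p)-1\le840q^2.$$
Thus $p\ge2^{-1700q^2}=\varepsilon$, as required.

**Step 4: the parameters.** There are $\tau=2qJ$ types. Their lengths are at most $\ell=40q2^J$, and $\ln|\Pi|\le12qJ$. Hence
$$120\,\tau\ell\,\varepsilon^{-1}\ln|\Pi|\le115200\,q^3J^2\,2^{J+1700q^2}\le2^{39}q^7\,2^{J+1700q^2}\le D .$$
Lemma 2 gives a site graph of maximum degree at most $\ell D=40q\,2^{6000q^2}\le2^{6400q^2}$.

Its loads are at most $D$, so the profiles of any $q$-tagging define a map from sites to $\Pi$. Some node then has a bad tuple, and $F$ errs there. ∎

## C Proof for Theorem 2 and Corollary 1

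Apply Lemma 2 with the single type $(0,k)$, of length $3k+1$, and with $\Pi=(\mathbb Z_k^q)^6$. Declare the constant tuples bad. For every $\pi$, convexity gives
$$\sum_x\pi(x)^{3k+1}\ge|\Pi|^{-3k}=k^{-18kq}.$$
We obtain a site graph of maximum degree $k^{O(kq)}$.

Given a tagging, map each site to its profile modulo $k$. Some node $v$ has the same reduced profile $X$ at all its sites. By (1) and (2),
$$m(v)\equiv\tfrac{k-1}2(X_1+X_2)+\tfrac{k+1}2(X_3+\dots+X_6)-3k\,e_{c(v)}\equiv k(X_1+X_2)\equiv0\pmod k .$$
This proves Theorem 2.

For odd $k$ in Corollary 1, take $q=k$ and regard a weighting $w:V\to\mathbb Z_k$ as a tagging. In some $\tilde{\mathcal N}(v)$ every weight occurs a multiple of $k$ times, so the weights there sum to zero. Indicators of sets are a special case. For even $k$, use the set given by Sutner's theorem. ∎

## D Proof for Theorem 3 and Corollary 2

We use the local lemma (Erdős and Lovász 1975) in its standard symmetric form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ others. If $ep(d+1)\le1$, then with positive probability none occurs. Below, each event depends on the random tags of the neighbors of one node, so $d+1\le\Delta^2$.

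**(a)** We first describe the decoding. Let $\rho$ be the total frequency in $\tilde{\mathcal N}(v)$ of the tags in $[r]$. It is positive because $U$ is maximal.

If $v\in U$, then $n(v)=1/\rho$. Otherwise, the frequencies of these tags are proportional to a unique nonnegative integer vector $w$ with greatest common divisor 1. Their counts are $g(v)w$, so $n(v)=g(v)|w|/\rho$. In both cases $n(v)$ is a function of the view, and Lemma 1(a) applies.

It remains to ensure that $g(v)\le r$ for all $v\notin U$. Let $v$ have $M\le\Delta$ neighbors in $U$, and fix $g$ with $r<g\le M$. We bound the probability that $g$ divides all $r$ counts.

*Case $M<r^{3/2}$.* At most $M/g<\sqrt r$ tags can occur. A union bound over the set of occurring tags gives probability at most $2^r(r^{-1/2})^M\le(2r^{-1/2})^r$.

*Case $M\ge r^{3/2}$.* The counts are distributed as independent Poisson variables of mean $\mu=M/r\ge\sqrt r$, conditioned on having sum $M$. The conditioning event has probability at least $1/(e\sqrt M)$.

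The Poisson mass function is unimodal and at most $\mu^{-1/2}$. Each of its superlevel sets is an interval, and an interval of $y$ integers contains at most $y/g+1$ multiples of $g$. Integrating over levels, the mass on multiples of $g$ is at most $1/g+\mu^{-1/2}\le2r^{-1/4}$. So the probability is at most $e\sqrt\Delta\,(2r^{-1/4})^r$.

Summing over $g$, we get
$$\Pr[g(v)>r]\le e\Delta^{3/2}(2r^{-1/4})^r=\Delta^{-5/2+o(1)}.$$
The local lemma applies for large $\Delta$.

**(b)** If $v\in U_j$, its own tag occurs exactly once in $\tilde{\mathcal N}(v)$. Any other node $v$ has a neighbor in every $U_j$, so a prime $p$ dividing all its counts is at most $\Delta$.

Changing the tag of one neighbor in $U_j$ changes the count of tag $2j$ by one. So $p$ divides this count with probability at most $1/2$, independently over $j$. Thus the counts at $v$ have a common prime divisor with probability at most $\Delta2^{-s}\le1/(4\Delta^2)$, and the local lemma applies.

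The first claim of Corollary 2 follows from Theorem 1 and (a). The second follows from Theorem 2 with $k=3$, and (b). ∎

## E Proof for Theorem 4

**Levels.** The set $U_{i-1}$ contains a neighbor of every node of $R_i$, so $U_i$ exists and can be found greedily. By minimality, every $u\in U_i$ becomes the parent of some node at step $i$. So the process ends within $|V|$ steps, and every node outside $U$ gets a parent. Two properties follow:

1. A node of level $j$ has at least $j$ children.
2. The parent of $v$ has a strictly larger level than every other neighbor of $v$ in $U$. Indeed, if the parent is assigned at step $i$, those other neighbors are outside $U_i$.

**A code for the levels.** For $j\ge0$, choose $s\ge0$ with $2\cdot2^s\le j+2<4\cdot2^s$. Set $\ell_j=2s$ if $j+2<3\cdot2^s$, and $\ell_j=2s+1$ otherwise. Then
$$\big(2^{\lceil\ell_j/2\rceil}-1\big)+\big(2^{\lfloor\ell_j/2\rfloor}-1\big)\le j, \tag{8}$$
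and
$$\sum_{j\ge0}2^{-\ell_j}=\sum_{s\ge0}2^s\big(2^{-2s}+2^{-2s-1}\big)=3 .$$

The first four lengths are $0,1,2,2$. So the sum of $2^{-\ell_j}$ equals 1 on each of the groups $\{0\}$, $\{1,2,3\}$ and $\{4,5,\dots\}$. Number these groups $0,1,2$. By Kraft's theorem, there are binary words $w_j$ of length $\ell_j$ that are prefix-free within each group. They can be chosen greedily in order of $j$.

For integers $x,y\ge0$, let $\sigma(x,y)=x_0y_0x_1y_1\cdots$ interleave their binary digits, least significant first. Requiring $\sigma(x,y)$ to begin with $w_j$ prescribes $x$ modulo $2^{\lceil\ell_j/2\rceil}$ and $y$ modulo $2^{\lfloor\ell_j/2\rfloor}$. By (8), any pair $(x,y)$ can be brought to these residues by nonnegative increments totaling at most $j$.

**Assigning the digits.** Give each $u\in U$ the number of the group containing its level. Then process $U$ in order of decreasing level.

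When we reach a node $u$ of level $j$, property 2 shows that all its neighbors except its children already have digits. By property 1, we can give digits to its children so that $\sigma(x,y)$ begins with $w_j$, where $x$ and $y$ count the neighbors of $u$ with digits 1 and 2. Children that are not needed get digit 0. All neighbors of $u$ now have digits, so these counts never change. The whole procedure takes polynomial time.

**Decoding.** In the first layer, a node $u\in U$ sees members of $U$ with frequency $1/n(u)$, because $U$ is independent. Its view therefore determines $n(u)$, $x$ and $y$. Its own digit gives the group, and prefix-freeness gives the level. It outputs its level and $n(u)$. Every other node outputs a blank symbol.

In the second layer, a node $v\notin U$ finds the largest level in its view. By property 2, this level has frequency exactly $1/n(v)$. Nodes of $U$ repeat their cardinality. Lemma 1(a) realizes both layers.

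With a single tag, all nodes have equal embeddings at every depth, so $q_L(\Delta)\ge2$. ∎

## F Proof for Corollary 3

Encode pairs of a feature and a tag in one-hot form. Run the first layer of Appendix E, and let each node also retain its feature. The second view then determines $n(v)$ and the distribution of features on $\tilde{\mathcal N}(v)$. Their product is the exact multiset, so the second layer can output the first-round WL color.

For $j\ge1$, the round-$j$ color of $v$ determines $n(v)$. The view of round-$j$ colors therefore determines the round-$(j+1)$ color, and each further layer performs one round by Lemma 1(a). These colors do not involve the tags.

Finally, a CPA layer is a function of a node's input and the multiset of inputs around it. So the output of $L$ such layers is a function of the round-$L$ color, and this function can be absorbed into $f^{L+1}$. ∎
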